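\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\uS{\underline{S}}
\def\cG{\mathcal{G}}
\def\cL{\mathcal{L}}
\def\cI{\mathcal{I}}
\def\cC{\mathcal{C}}
\def\la{\langle}
\def\ra{\rangle}
\def\argmax{\mathop{\rm argmax}}
\def\qed{\hfill \ensuremath{\Box}}

\begin{document}

\title{Near-minimal-time bioremediation of diffusive water resources\\ of unknown geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the treatment of a uniformly polluted water resource by a side bioreactor at quasi-steady state, fitted with a bypass. The resource is any network of compartments, or an advection-diffusion equation on any smooth domain. Its flows are proportional to the pumping rate, but its diffusion does not depend on that rate. The strategy we study runs the pump at full rate and applies the optimal feedback of the perfectly mixed case to the intake concentration. Let $R\ge16$ be the ratio of the initial concentration to the target. For linear kinetics, or Monod kinetics with bounded initial saturation, this strategy brings the mean concentration to twice the target within $O(\ln\ln R)$ times the minimal time, uniformly over all resources. An explicit bound is given for every concave growth function. The order $\ln\ln R$ is attained on networks, and no pumping schedule fixed in advance improves on $\ln\ln R/\ln\ln\ln R$. The guarantee tolerates small measurement errors. Without the bypass, arbitrarily small errors force every strategy that relies on the intake alone to lose a factor of order $R$, for the same kinetics.
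\end{abstract}

\section{Introduction}

A polluted lake or water table can be treated without being drained or inoculated, by circulating its water through a small bioreactor. Gajardo, Harmand, Ram\'irez and Rapaport \cite{GHRR} found the minimal-time feedback when the resource is perfectly mixed. They also showed that two compartments in series already call for a different, non-monotonic law, and they left open the effect of uncertain measurements and kinetics. Since the hydrodynamics of a real resource is poorly known, one would like a simple law whose performance is guaranteed for every geometry.

Later works have solved other two-compartment problems: a dead zone, for which the homogeneous feedback stays optimal \cite{dead}; two patches with two pumps \cite{RRR}; and two zones with a recirculation that bypasses the bioreactor \cite{RR}. In the last case the optimal strategy begins without recirculating, so full recirculation is not optimal. For distributed models, feedbacks derived from small systems have been assessed by simulation \cite{BRR,survey}. We know of no comparison with the true minimal time that holds for all diffusive resources.

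If every exchange were proportional to the pumping rate, this rate could be removed from the transport equation by a change of time. Diffusion rules this out: each pumping schedule creates its own balance between advection and diffusion. The comparison of pulsed and continuous pumping is for this reason an old question in aquifer remediation \cite{HHG}. Steady incompressible stirring lowers the integrated exit time of a diffusion \cite{MDTY}, and the principal eigenvalue is monotone in its amplitude \cite{LL}, but stirring may increase the largest exit time \cite{INRZ}. These results do not bound the mass left at a given time under a variable amplitude. The present paper makes three contributions.
\begin{itemize}
\item[-] We bound, independently of the geometry, the advantage of any pumping schedule over steady pumping at full rate (Theorem \ref{thm:flush}).
\item[-] We deduce that full recirculation with the feedback of \cite{GHRR} is nearly optimal, up to a small tolerance on the mean concentration (Theorem \ref{thm:main}). For networks we also treat the requirement that every compartment be clean (Theorem \ref{thm:max}).
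\item[-] We show that the doubly logarithmic factor in Theorem \ref{thm:main} is exact in order (Theorem \ref{thm:lower}), and that the bypass is needed as soon as the intake sensor is imperfect (Proposition \ref{prop:nobypass}).
\end{itemize}

The resource has volume $V$ and uniform initial concentration $S_0$. Water is pumped at rate $q(t)$, with concentration $y(t)$. A part $Q$ of this flow crosses a bioreactor of volume $V_r$, and the rest bypasses it. As in \cite{GHRR}, the bioreactor is at quasi-steady state, so that its output concentration $S_r$ satisfies $Q=V_r\mu(S_r)$. The water returns with concentration
\[
z=y-p\,(y-S_r),\qquad p=Q/q\quad (p=0\mbox{ if }q=0).
\]
A measurable control $(q(\cdot),S_r(\cdot))$ is {\em admissible} if $0\le S_r\le y$ and $Q\le q\le\bar q$. The plant without bypass corresponds to $q=Q$. We put $\alpha=V_r/V$.\\

\noindent{\bf Assumption A1.}\\
a. The function $\mu(\cdot)$ is continuous, increasing and concave, with $\mu(0)=0$.\\
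b. The capacity of the pump satisfies $\bar q\ge V_r\mu(S_0)$.\\

\noindent Part b makes every control of the plant without bypass admissible.\\

\noindent{\bf Assumption A2.} The resource is of one of the following two types.

\noindent a. {\em A network} of compartments $i\geq1$ with volumes $V_i$:
\[
V_i\dot S_i=\sum_{j\ge1}(d_{ij}+qa_{ij})(S_j-S_i)+qa_{i0}(z-S_i),\qquad y=\sum_{j\ge1}a_{0j}S_j .
\]
The $d_{ij}=d_{ji}\ge0$ are diffusion coefficients, and $qa_{ij}\ge0$ is the flow from $j$ to $i$, the index $0$ standing for the plant. The flows are balanced: $\sum_{j\ge0}a_{ij}=\sum_{j\ge0}a_{ji}$ for all $i\ge0$, and $\sum_{j\ge1}a_{0j}=1$.

\noindent b. {\em A bounded $C^2$ domain} $\Omega\subset\R^d$ with outer normal $\nu$:
\[
\partial_tS={\rm div}(D\nabla S)-q\,v\cdot\nabla S,\qquad
D\nabla S\cdot\nu=q\,(v\cdot\nu)^-(z-S)\mbox{ on }\partial\Omega,\qquad
y=\int_{\partial\Omega}(v\cdot\nu)^+S .
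\]
The fields $D$ and $v$ are Lipschitz, $D$ is symmetric and uniformly positive definite, ${\rm div}\,v=0$, and $\int_{\partial\Omega}(v\cdot\nu)^\pm=1$. Steady Darcy and Stokes flows are examples.\\

In case b, solutions are weak solutions in $L^2_{loc}(H^1)\cap H^1_{loc}((H^1)')$. Their existence and uniqueness when $z$ is a Lipschitz function of $y$ are standard. We write $\la\cdot\ra$ for the volume average, $M(t)=\la S(t)\ra$ for the mean concentration, and
\[
R=\frac{S_0}{\uS},\qquad \Sigma=\frac{\mu(\uS)/\uS}{\mu(S_0)/S_0}\ \ge1 ,
\]
where $\uS\in(0,S_0)$ is the target. One has $\Sigma=1$ for linear kinetics, and $\Sigma\le1+S_0/K$ for the Monod law $\mu(s)=\mu_{\max}s/(K+s)$.\\

\noindent{\bf Problem:} Let $T^{opt}$ be the infimum of the times at which an admissible control, chosen with full knowledge of the resource, achieves $M\le\uS$. We want to approach $T^{opt}$ while measuring only $y$. Section 2 treats a constant circulation and Section 3 a variable one. Section 4 gives the performance bounds, Section 5 the lower bounds, and Section 6 discusses their use.

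\section{The case of a constant circulation}

\begin{lemma}\label{lem:comp}
Under Assumption A2, for any inputs $q(\cdot)$, $z(\cdot)$ and any convex function $\varphi$, Lipschitz on the range of the data and of the solution,
\begin{equation}\label{convex}
\frac{d}{dt}\la\varphi(S)\ra\le\frac qV\,\big(\varphi(z)-\varphi(y)\big),
\end{equation}
with equality when $\varphi$ is linear. Let $S,S'$ be two solutions with the same $q(\cdot)$ and $S(0)\le S'(0)$. If $z\le\psi(t,y)$ and $z'\ge\psi(t,y')$, where $\psi(t,\cdot)$ is non-decreasing and $1$-Lipschitz, then $S\le S'$ at all times. This holds in particular if $z\le z'$.
\end{lemma}

{\em Proof.}
By approximation we may take $\varphi$ smooth. In a network, use $\varphi'(S_i)(S_j-S_i)\le\varphi(S_j)-\varphi(S_i)$ and the balance of the flows. In a domain, take $\varphi'(S)$ as a test function. In both cases $V\frac d{dt}\la\varphi(S)\ra$ is at most $q$ times the difference between $\varphi(z)$ and the average of $\varphi(S)$ over the intake. Jensen's inequality gives \eqref{convex}. For the comparison, apply \eqref{convex} to $S-S'$ with $\varphi(s)=s^+$, and note that $(z-z')^+\le(y-y')^+$.\qed\\

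Constants are solutions with $z=y$. Hence admissible trajectories stay in $[0,S_0]$, and a non-increasing $S_r(\cdot)$ with $S_r(0)\le S_0$ automatically satisfies $S_r\le y$. Moreover $\dot M=-\alpha\mu(S_r)(y-S_r)\le0$.

For $s\in[0,S_0]$ we define
\[
\gamma(s)=\alpha\max_{0\le r\le s}\mu(r)(s-r)=\alpha s\max_{0\le x\le1}(1-x)\mu(xs).
\]
By Assumption A1, $\gamma$ is increasing and $(\bar q/V)$-Lipschitz, and
\begin{equation}\label{gam}
\frac{\gamma(s)}s\mbox{ is non-decreasing},\qquad
\frac{\gamma(s)}{s^2}\mbox{ is non-increasing},\qquad
\frac\alpha2\,s\,\mu(s/2)\le\gamma(s)\le\alpha\,s\,\mu(s/2).
\end{equation}
The last inequality uses $\mu(r)\le(2r/s)\mu(s/2)$ for $r\ge s/2$. The feedback studied in this paper is
\begin{equation}\label{fb}
q=\bar q,\qquad S_r=\argmax_{0\le r\le y}\mu(r)(y-r).
\end{equation}
It gives $S_r=y/2$ for linear kinetics and $S_r=\sqrt{K^2+Ky}-K$ for the Monod law \cite{GHRR}. Along it, $\dot M=-\gamma(y)$.

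Let $F_q(t)$ be the solution with initial value $1$, circulation $q(\cdot)$ and $z=0$, and let $m_q(t)=\la F_q(t)\ra$. This is the fraction of the water that has not yet been pumped. When $q\equiv\bar q$ we write $f(t)=e^{t\cG}1$ and $m(t)=\la f(t)\ra$, where $\cG$ is the generator of the dynamics with $q=\bar q$ and $z=0$. The function $m$ is non-increasing.

\begin{proposition}\label{prop:const}
Under Assumptions A1 and A2, the feedback \eqref{fb} minimizes the concentration at every point and every time among admissible controls with $q\equiv\bar q$. Along its trajectory, $S$ and $y$ are non-increasing in time, and
\begin{equation}\label{super}
S(t+t')\le y(t)+e^{t'\cG}S(t)\le y(t)+S_0f(t'),\qquad t,t'\ge0 .
\end{equation}
\end{proposition}

{\em Proof.}
The function $\psi(s)=s-V\gamma(s)/\bar q$ is non-decreasing and $1$-Lipschitz. The feedback gives $z=\psi(y)$, and any other such control gives $z\ge\psi(y)$. Lemma \ref{lem:comp} yields the first claim. Applied to $S(t'+\cdot)$ and $S(\cdot)$, it yields the monotonicity. (In a domain we take a monotone representative of $y$.) After time $t$ one has $z\le y(t)$. The middle term of \eqref{super} is a solution with constant input $y(t)$, and it starts above $S(t)$.\qed

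\section{Consideration of a variable circulation}

The following inequality is the core of the paper.

\begin{theorem}\label{thm:flush}
Under Assumption A2, for every measurable $q:[0,T]\to[0,\bar q]$ and every integer $k\ge1$,
\[
m(4kT)\le m_q(T)^{\,1-2^{-k}} .
\]
\end{theorem}

The idea is to follow the water that steady pumping fails to extract, and to show that during some time window the schedule $q(\cdot)$ does little better on it. This water is described by Doob's transform, as in the theory of Schr\"odinger bridges \cite{Leo}. The cost of additional diffusion is measured by the Donsker--Varadhan functional \cite{DV}.

The adjoint $\cG^*$ is the generator of the resource with reversed flows ($a_{ij}$ replaced by $a_{ji}$, or $v$ by $-v$). For $s\in[0,4kT]$ we set
\[
g(s)=e^{(4kT-s)\cG^*}1,\qquad \bar m=m(4kT)=\la f(s)g(s)\ra,\qquad \rho(s)=f(s)g(s)/\bar m ,
\]
\[
A(s)=-\la\rho\ln f\ra,\qquad B(s)=-\la\rho\ln g\ra .
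\]
The functions $f$, $g$ and $F_q$ are at most $1$, and are bounded away from $0$ on bounded time intervals. This is clear for networks. In a domain, take $\chi\le0$ of class $C^2$ with $D\nabla\chi\cdot\nu\le-\bar q\|v\|_\infty$ on $\partial\Omega$; then $e^{\chi-Ct}$ is a subsolution for large $C$. Since $\la\rho\ra=1$, one has $\la\rho\ln\rho\ra\ge0$, and therefore
\begin{equation}\label{AB}
A\ge0,\qquad B\ge0,\qquad A+B\le\ln(1/\bar m).
\end{equation}

Let $\cL$ be the generator for $q=0$. In a domain, pairings with $\cG$ and $\cL$ are understood through the form
\[
V\la\phi\,\cG h\ra=-\int_\Omega D\nabla h\cdot\nabla\phi-\bar q\int_\Omega\phi\,v\cdot\nabla h-\bar q\int_{\partial\Omega}(v\cdot\nu)^-h\phi ,
\]
of which $V\la\phi\,\cL h\ra$ is the first term. The semigroups are analytic, so $f$ and $g$ are smooth from $(0,4kT)$ to $H^1$.

\begin{lemma}\label{lem:entropy}
Let $h$ be a fixed function, bounded above and below by positive constants (and in $H^1$ in case b). On $(0,4kT)$ one has $A'\ge0\ge B'$, and
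\[
\cI(h):=\frac d{ds}\Big\la\rho\ln\frac hf\Big\ra+\Big\la\rho\,\frac{\cG h}h\Big\ra\ge0,
\qquad\qquad
-\Big\la\rho\,\frac{\cL h}h\Big\ra\le A'-B' .
\]
\end{lemma}

{\em Proof.}
Put $w=h/f$. From $f'=\cG f$ and $g'=-\cG^*g$ we get
\begin{equation}\label{I}
\bar m\,\cI(h)=\la g(\ln w-1)\,\cG f\ra-\la g\,\cG(f\ln w)\ra+\la(g/w)\,\cG(fw)\ra .
\end{equation}
Since $\cG1\le0$, we also have $A'\ge\cI(1)$.

In a network, the diagonal terms of $\cG$ cancel in \eqref{I}, and
\[
V\bar m\,\cI(h)=\sum_{i,j\ge1}(d_{ij}+\bar qa_{ij})\,g_if_j\Big(\frac{w_j}{w_i}-1-\ln\frac{w_j}{w_i}\Big)\ge0 .
\]
Take $h=1$ and use $x-1-\ln x\ge(\sqrt x-1)^2$. Then do the same for the reversed flows in reversed time. This gives
\[
V\bar mA'\ge\sum_{i<j}d_{ij}(g_i+g_j)\big(\sqrt{f_i}-\sqrt{f_j}\big)^2,\qquad
-V\bar mB'\ge\sum_{i<j}d_{ij}(f_i+f_j)\big(\sqrt{g_i}-\sqrt{g_j}\big)^2 .
\]
On the other hand, by the symmetry of $d_{ij}$,
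\[
-V\Big\la\rho\,\frac{\cL h}h\Big\ra=\sum_{i<j}d_{ij}\Big(\rho_i+\rho_j-\rho_i\frac{h_j}{h_i}-\rho_j\frac{h_i}{h_j}\Big)
\le\frac1{\bar m}\sum_{i<j}d_{ij}\big(\sqrt{f_ig_i}-\sqrt{f_jg_j}\big)^2 .
\]
We conclude by writing
\[
\sqrt{f_ig_i}-\sqrt{f_jg_j}=\frac{\sqrt{g_i}+\sqrt{g_j}}2\big(\sqrt{f_i}-\sqrt{f_j}\big)+\frac{\sqrt{f_i}+\sqrt{f_j}}2\big(\sqrt{g_i}-\sqrt{g_j}\big),
\]
whose square is at most $(g_i+g_j)(\sqrt{f_i}-\sqrt{f_j})^2+(f_i+f_j)(\sqrt{g_i}-\sqrt{g_j})^2$.

In a domain, write $|\zeta|_D^2=D\zeta\cdot\zeta$. The advection terms and the boundary terms of \eqref{I} cancel pointwise. The remaining terms give $\cI(h)=\la\rho\,|\nabla\ln w|_D^2\ra\ge0$. Hence $A'\ge\la\rho|\nabla\ln f|_D^2\ra$ and, in the same way, $-B'\ge\la\rho|\nabla\ln g|_D^2\ra$. Finally,
\[
-\Big\la\rho\,\frac{\cL h}h\Big\ra=\big\la\rho\,\big(D\nabla\ln\rho\cdot\nabla\ln h-|\nabla\ln h|_D^2\big)\big\ra
\le\tfrac14\big\la\rho\,|\nabla\ln f+\nabla\ln g|_D^2\big\ra\le A'-B' .
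\]
\qed\\

{\em Proof of Theorem \ref{thm:flush}.}
Put $\theta=q/\bar q$ and $\Theta(t)=\int_0^t\theta\le t$. The function $h=F_q$ solves
\[
\dot h=\theta\,\cG h+(1-\theta)\,\cL h .
\]
For $0<s<(4k-1)T$, define
\[
\Psi(t)=\Big\la\rho(s+\Theta(t))\,\ln\frac{h(t)}{f(s+\Theta(t))}\Big\ra,\qquad t\in[0,T].
\]
By the chain rule and Lemma \ref{lem:entropy},
\[
\dot\Psi=\theta\,\cI(h)+(1-\theta)\Big\la\rho\,\frac{\cL h}h\Big\ra\ge-(A'-B')(s+\Theta(t)).
\]
One has $\Psi(0)=A(s)$. By Jensen's inequality and the monotonicity of $B$,
\[
\Psi(T)=\Big\la\rho\ln\frac{h(T)}{\bar m\rho}\Big\ra-B(s+\Theta(T))\le-\Delta-B(s+T),
\qquad\mbox{where }\Delta=\ln\frac{\bar m}{m_q(T)} .
\]
Consequently,
\[
\Delta+A(s)+B(s+T)\le\int_0^T(A'-B')(s+\Theta(t))\,dt .
\]

Write $A_j=A(2jT)$, $B_j=B(2jT)$ and $x_j=A_j-B_j$, for $0\le j\le2k$. We average the last inequality over $s\in(2jT,(2j+1)T)$. All the arguments that occur lie in $[2jT,(2j+2)T]$, so Fubini's theorem and the monotonicity of $A$ and $B$ give
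\[
\Delta+A_j+B_{j+1}\le x_{j+1}-x_j .
\]
As $A_j\ge\max(x_j,0)$ and $B_{j+1}\ge\max(-x_{j+1},0)$, we obtain both
\[
x_{j+1}\ge2x_j+\Delta\qquad\mbox{and}\qquad -x_j\ge2(-x_{j+1})+\Delta .
\]
If $x_k\ge0$, the first inequality gives $x_{2k}\ge(2^k-1)\Delta$. If $x_k\le0$, the second gives $-x_0\ge(2^k-1)\Delta$. In both cases \eqref{AB} yields $(2^k-1)\Delta\le\ln(1/\bar m)$, which is the claim.\qed

\section{The performance of the feedback}

In this section Assumptions A1 and A2 hold and $R\ge16$. The first lemma expresses the limitation due to the bioreactor itself.

\begin{lemma}\label{lem:kin}
Suppose that an admissible control achieves $M(T)\le\uS$, and let $E=S_0m_q(T)$. Then $E\le\uS$. For every $\delta\in(0,2\uS]$ with $\delta\ge\uS-E$, the inequality
\begin{equation}\label{kin}
\tau\,\gamma(s)\ge\max\Big(2s,\ \frac{s^2}{\Sigma\uS}\Big),\qquad s\in[\delta,S_0],
\end{equation}
holds with $\tau=10T$.
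\end{lemma}

{\em Proof.}
Since $z\ge0$, we have $S\ge S_0F_q$. Hence $E\le\uS$ and $m_q(T)\le1/16$.

The trajectory $S$ satisfies $z=\psi(t,y)$ with $\psi(t,s)=s-p(t)(s-S_r(t))^+$. Let $S'$ be the solution with the same $q(\cdot)$, with $z'=\psi(t,y')$, and with uniform initial value $2\delta$. Lemma \ref{lem:comp} gives $S'\le2\delta$ and $S'\le S$. Thus $z'\le z$, and $S-S'\ge(S_0-2\delta)F_q$. Moreover
\[
\frac d{dt}\la S'\ra=-\alpha\mu(S_r)(y'-S_r)^+\ge-\gamma(2\delta).
\]
It follows that $\uS\ge2\delta-T\gamma(2\delta)+(S_0-2\delta)m_q(T)$, and so
\[
T\gamma(2\delta)\ge\tfrac{15}8\delta-(\uS-E)\ge\tfrac78\delta .
\]
By \eqref{gam}, $T\gamma(s)\ge\frac7{32}s$ for $s\ge\delta$. The choice $\delta=\uS$ is always allowed, and with \eqref{gam} it gives $\alpha\mu(\uS)T\ge\frac7{16}$. Finally,
\[
T\gamma(s)\ge\frac{\alpha T}4\,\frac{\mu(S_0)}{S_0}\,s^2=\frac{\alpha\mu(\uS)T}4\,\frac{s^2}{\Sigma\uS}\ge\frac7{64}\,\frac{s^2}{\Sigma\uS}.
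\]
\qed

\begin{lemma}\label{lem:descent}
Let $\tau>0$ and $\delta\in(0,2\uS]$ satisfy \eqref{kin}, and let $t_*,t_0,\Phi\ge0$. Suppose that, along the feedback \eqref{fb},
\[
M(t+t_0)\le\Phi+y(t)\qquad\mbox{for all }t\ge t_* .
\]
Then $M(t_*+J(\tau+t_0))\le\Phi+\delta$, where $J=\lceil\log_2\ln R\rceil+\lceil\log_2(e\Sigma\uS/\delta)\rceil$.
\end{lemma}

{\em Proof.}
Define $s_0=S_0$ and $s_{j+1}=\max\big(\delta,\min(s_j/2,\sqrt{s_j\Sigma\uS})\big)$. By \eqref{kin}, $\tau\gamma(s_{j+1})\ge s_j$. After $\lceil\log_2\ln R\rceil$ steps the square roots have brought $s_j$ below $e\Sigma\uS$, and the halvings then give $s_J=\delta$.

Suppose that $M(t)\le\Phi+s_j$ for some $t\ge t_*$. If $y(t+\tau)>s_{j+1}$, then $M(t+\tau)\le M(t)-\tau\gamma(s_{j+1})\le\Phi$, because $y$ is non-increasing. Otherwise the hypothesis applies at time $t+\tau$. In both cases $M(t+\tau+t_0)\le\Phi+s_{j+1}$, and we conclude by induction.\qed

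\begin{theorem}\label{thm:main}
Under Assumptions A1 and A2, let $R\ge16$ and $R^{-1/2}\le\eta\le1$. The feedback \eqref{fb} achieves $M\le(1+\eta)\uS$ no later than
\[
48\,\log_2\!\Big(\frac{48\,\Sigma\ln R}{\eta}\Big)\;T^{opt}.
\]
\end{theorem}

{\em Proof.}
Take any admissible control with $M(T)\le\uS$, and let $E$ be as in Lemma \ref{lem:kin}. We set
\[
\delta=\uS-E+\tfrac14\eta\uS,\qquad\tau=10T,\qquad t_0=12T,\qquad t_1=4kT,\qquad k=\lceil\log_2(5\ln R/\eta)\rceil .
\]
Then \eqref{kin} holds. Theorem \ref{thm:flush} gives $m(t_0)\le R^{-7/8}$. For $0<\varepsilon\le1/2$, the map $x\mapsto x^{1-\varepsilon}-x$ is increasing on $[0,1/4]$. With $m_q(T)\le1/R$, Theorem \ref{thm:flush} therefore also gives
\begin{equation}\label{tail}
S_0m(t_1)\le E+\uS\big(R^{2^{-k}}-1\big)\le E+\uS\big(e^{\eta/5}-1\big)\le E+\tfrac14\eta\uS .
\end{equation}

From now on $S$, $y$ and $M$ refer to the feedback. Put $\Phi_1=S_0R^{-7/8}$, and note that $\Phi_1\ge\sqrt2\,\uS\ge\delta$. By \eqref{super}, $M(t+t_0)\le\Phi_1+y(t)$ for all $t\ge0$. Lemma \ref{lem:descent} yields
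\[
M(22JT)\le2\Phi_1\le\tau\gamma(\Phi_1).
\]
At time $t_2=22JT+\tau$ we must then have $y(t_2)\le\Phi_1$, for otherwise $M(t_2)$ would be negative.

Let $t\ge t_2+t_1-t_0$, and note that $t_1\ge t_0$. Using \eqref{super} first from time $t_2$ and then from time $t$, we get
\[
S(t+t_0)\le y(t)+\Phi_1f(t_0)+S_0f(t+t_0-t_2).
\]
Here $\Phi_1m(t_0)\le\uS R^{-3/4}\le\frac12\eta\uS$. With \eqref{tail}, this gives
\[
M(t+t_0)\le\Phi_2+y(t),\qquad\Phi_2=E+\tfrac34\eta\uS .
\]
A second application of Lemma \ref{lem:descent} shows that $M\le\Phi_2+\delta=(1+\eta)\uS$ at time
\[
t_2+t_1-t_0+22JT\le(44J+4k)T .
\]
Put $\Lambda=\Sigma\ln R/\eta$. Since $\delta\ge\eta\uS/4$, we have $J\le\log_2\Lambda+5.5$ and $k\le\log_2\Lambda+3.4$. Hence $44J+4k\le48\log_2(48\Lambda)$. It remains to take the infimum over $T$.\qed\\

In \cite{GHRR,RRR} the target requires every compartment to be clean. For this target no tolerance is needed, but the size of the smallest compartment enters the bound.

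\begin{theorem}\label{thm:max}
Under Assumptions A1 and A2.a, let $R\ge16$ and $V_{\min}=\min_iV_i$. If some admissible control achieves $\max_iS_i\le\uS$ at time $T$, then the feedback \eqref{fb} achieves it no later than
\[
\Big(48\log_2(48\,\Sigma\ln R)+8\,\frac{\ln(V/V_{\min})}{\ln R}\Big)\,T .
\]
\end{theorem}

{\em Proof.}
We have $F_q(T)\le1/R$ in every compartment. Extending $q(\cdot)$ periodically, we get $F_q(jT)\le R^{-j}$. Theorem \ref{thm:flush} with $k=1$ then gives $m(4jT)\le R^{-j/2}$. In particular $S_0m(12T)\le\uS/4$. For $j=3+\lceil2\ln(V/V_{\min})/\ln R\rceil$ we also have
\[
S_0\max_if_i(4jT)\le S_0\,\frac V{V_{\min}}\,m(4jT)\le\uS/4 .
\]
Lemma \ref{lem:kin} with $\delta=\uS$, together with \eqref{gam}, shows that \eqref{kin} holds for $\delta=\uS/2$ and $\tau=20T$. Lemma \ref{lem:descent} with $t_0=12T$ and $\Phi=\uS/4$ gives $M(32JT)\le\frac34\uS$. As before, $y(32JT+\tau)\le\uS/2$ follows. By \eqref{super}, every concentration is at most $\frac34\uS$ at time $(32J+20+4j)T$. Since $J\le\log_2(\Sigma\ln R)+4.5$, this time is below the stated bound.\qed\\

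Neither the sensor nor the growth function has to be known exactly.

\begin{proposition}\label{prop:robust}
Under the assumptions of Theorem \ref{thm:main}, consider any admissible control with $q\equiv\bar q$ such that $y/4\le S_r\le y/2$ whenever $y\ge\eta\uS/8$. It achieves $M\le(1+\eta)\uS$ within $16$ times the bound of that theorem. An example is $S_r=\frac12(\hat y-\sigma)^+$, for any measurement $\hat y$ with $|\hat y-y|\le\sigma\le\eta\uS/32$.
\end{proposition}

{\em Proof.}
When $y\ge\eta\uS/8$, we have $-\dot M\ge\frac\alpha2\,y\,\mu(y/4)\ge\gamma(y)/4$ by \eqref{gam}. So at all times
\[
-\dot M\ge\gamma_-(y):=\tfrac14\,\gamma\big((y-\eta\uS/8)^+\big).
\]
By Lemma \ref{lem:comp}, the trajectory lies below the one defined by $z=y-V\gamma_-(y)/\bar q$. The monotonicity and \eqref{super} hold for the latter with the same proof. For $s\ge\eta\uS/4$ one has $\gamma_-(s)\ge\gamma(s)/16$. The proof of Theorem \ref{thm:main} therefore applies with $\gamma_-$ in place of $\gamma$ and $\tau=160T$.\qed

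\section{Consideration of the worst resources}

We now show that the double logarithm is not an artefact of the proof. Losses of this order also occur for uniform mixing times of Markov chains \cite{Kozma,Hermon}, and they are likewise caused by many scales of volume.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,R_0>0$ with the following property. Let $R\ge R_0$, let $V,V_r,S_0,\mu,\bar q$ satisfy Assumption A1, and let $q:[0,\infty)\to[0,\bar q]$ be measurable. There is a network on which $T^{opt}<\infty$ and every admissible control with circulation $q(\cdot)$ needs a time at least
\[
c\,\frac{\ln\ln R}{\ln\ln\ln R}\;T^{opt}
\]
to achieve $M\le2\uS$. If $q(\cdot)$ is constant, the factor can be replaced by $c\ln\ln R$.
\end{theorem}

{\em Proof.}
We build a corridor in which advection and diffusion act as two clocks. Some water stays inside as long as the pump follows the given schedule, whereas another pumping rate drives almost all of it into the walls.

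{\em Step 1: the diffusive clock.}
Let $Z_t$ be the birth and death process that jumps from $n$ to $n+1$ at rate $2n$ and to $n-1$ at rate $n$. If $Z_0=n$, the martingale $e^{-t}Z_t$ converges almost surely and in $L^1$ to a sum of $n$ independent variables. Each is $0$ with probability $1/2$, and exponential with mean $2$ otherwise \cite[Ch.~III]{AN}. By Doob's inequality and Chernoff's bound, there is an absolute $c_0\in(0,1]$ such that
\begin{equation}\label{clock}
\mathbb P_n\Big(\sup_{t\ge0}|\ln(Z_t/n)-t|>\xi\Big)\le2e^{-c_0\xi^2n},\qquad0<\xi\le1/50 .
\end{equation}

{\em Step 2: the network.}
Let $\kappa=\lfloor\frac12\ln\ln R\rfloor$. Take $\xi=1/50$ if $q$ is constant, and $\xi=1/(50(\kappa+2))$ otherwise. Put
\[
n_0=\Big\lceil\frac{\ln8}{c_0\xi^2}\Big\rceil,\qquad t_1=2+2\ln\frac{\ln8}{c_0\xi^2},\qquad\ell(n)=\ln(n/n_0).
\]
We shall take a large $N$ with $N\xi$ an integer, and then a large time unit $\lambda$. Both will be chosen independently of the function
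\[
\Theta(t)=\frac1{\bar q}\int_0^{t^+}q(\lambda s)\,ds,
\]
which is non-decreasing and $1$-Lipschitz on $\R$. By the choice of $\xi$, there is $\theta_*\in[1/2,1]$ such that
\begin{equation}\label{gap}
|\Theta(j+1)-\Theta(j)-\theta_*|>10\xi,\qquad j=-1,0,\dots,\kappa .
\end{equation}
Indeed, the excluded values cover at most a length $2/5$ of $[1/2,1]$. The corridor and the volumes of its compartments are
\[
\cC=\big\{(x,n)\in N^{-1}\mathbb Z\times\mathbb N:\ -1\le\ell(n)\le\kappa+1,\ |x-\Theta(\ell(n))|\le3\xi\big\},
\qquad V_{x,n}=\frac V{RN\xi}\,\frac{2^n}n .
\]
Row $n$ has volume at most $7\cdot2^nV/R$. Since $n\le n_0e^{\kappa+1}=o(\ln R)$, the volume of $\cC$ is at most $V/2$ for large $R$. The remaining volume forms one compartment, the basin, which carries the intake and the return.

The compartment $(x,n)$ is linked to $(x,n+1)$ and $(x,n-1)$ by diffusion, with coefficients $2nV_{x,n}/\lambda$ and $nV_{x,n}/\lambda$. These are symmetric, because $2nV_{x,n}=(n+1)V_{x,n+1}$. A flow $(q/\bar q)NV_{x,n}/\lambda$ enters it from $(x-1/N,n)$ and leaves it toward $(x+1/N,n)$. Any neighbour outside $\cC$ is replaced by the basin. Assumption A2.a is then satisfied.

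With time measured in units of $\lambda$, a particle in $\cC$ moves as a pair $(X_t,Z_t)$ of independent processes, where $X$ jumps by $1/N$ at rate $Nq/\bar q$. If the basin were held at concentration $0$, the mass in $\cC$ would be the sum of the initial masses, weighted by the probabilities of not having left $\cC$. By Doob's inequality, $X$ stays within $\xi$ of its mean on $[0,t]$, except with probability at most $t/(N\xi^2)$.

{\em Step 3: the given schedule is slow.}
Start from $(x,n_0)$ with $|x|\le\xi$. For large $N$, \eqref{clock} shows that with probability at least $1/2$,
\[
|X_t-x-\Theta(t)|\le\xi\quad\mbox{and}\quad|\ell(Z_t)-t|\le\xi\qquad\mbox{for all }t\le\kappa .
\]
The particle then stays in $\cC$. These starting compartments have total volume at least $8V/R$, and the concentration of the basin is non-negative. Hence $M(\lambda\kappa)\ge4\uS$, whatever $S_r(\cdot)$ is.

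{\em Step 4: the rate $\theta_*\bar q$ is fast.}
Take $q\equiv\theta_*\bar q$ and start from any $(x,n)\in\cC$. Suppose that on $[0,t_1+2]$ the particle stays in $\cC$ and $X$ stays within $\xi$ of its mean. Then
\begin{equation}\label{track}
|\Theta(\ell(Z_t))-x-\theta_*t|\le4\xi,\qquad0\le t\le t_1+2 .
\end{equation}
Comparing $t=0$ and $t=t_1$, we get $Z_{t_1}\ge ne^{t_1/2-1}$.

Suppose in addition that $|\ell(Z_{t_1+r})-\ell(Z_{t_1})-r|\le\xi$ for all $r\in[0,2]$. Let $j=\lceil\ell(Z_{t_1})\rceil$ and $t=t_1+j-\ell(Z_{t_1})$. Then $\ell(Z_t)$ and $\ell(Z_{t+1})$ are within $\xi$ of $j$ and $j+1$, so $-1\le j\le\kappa$. Inequality \eqref{track} at times $t$ and $t+1$ now contradicts \eqref{gap}.

By the Markov property at time $t_1$, by \eqref{clock} and by the choice of $t_1$, the probability of staying in $\cC$ until $t_1+2$ is thus at most
\[
2\cdot8^{-n}+\frac{t_1+2}{N\xi^2}\le3\cdot8^{-n}
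\]
for large $N$. Weighted by the volumes, these probabilities add up to at most
\[
\frac{21V}R\sum_{n\ge n_0/e}4^{-n}\le\frac V{2R}.
\]

Choose a constant $S_r\in(0,\uS/4]$ with $V_r\mu(S_r)\le\bar q/2$. The exchange rates between the basin and $\cC$ are $O(1/\lambda)$, uniformly in $\Theta$. So for large $\lambda$ the basin stays below $\uS/2$ from time $\lambda$ on. By comparison,
\[
M(\lambda(t_1+3))\le\frac{\uS}2+\frac{S_0}{2R}=\uS .
\]
The ratio of the two times is at least $\kappa/(t_1+3)$, and $t_1=O(\ln(1/\xi))$.\qed

\begin{remark}\rm
The tolerance $\eta$ cannot be set to $0$ in Theorem \ref{thm:main}. For $0<\uS'<\uS$, an isolated compartment of volume $V(\uS-\uS')/(S_0-\uS')$ turns the target $\uS$ into the target $\uS'$ for the rest of the resource. Letting $\uS'\to0$ in Theorem \ref{thm:lower}, we see that the ratio is unbounded at fixed $R$.
\end{remark}

\begin{remark}\rm
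The term $\ln\Sigma$ is needed too. Take the Monod law with $\uS=K$, so that $\Sigma=(R+1)/2$, and let $\bar q\ge2V_r\mu(S_0)$. Along the feedback, $z\ge(1-p)y$ with $p\le1/2$. Inequality \eqref{convex} with $\varphi=-\ln$ gives $M(t)\ge S_0e^{-2\alpha\mu_{\max}t}$. On the other hand, take sufficiently many equal compartments in series, without diffusion. The control $q=Q$, $S_r=K/2$ reaches the target before a volume $2V$ has been pumped, so $T^{opt}\le6/(\alpha\mu_{\max})$. For $\eta=1$ the ratio is at least $\frac1{12}\ln(R/2)$.
\end{remark}

Finally we remove the bypass. A {\em strategy without bypass} is a non-anticipative map from measurements $\hat y(\cdot)$ to controls with $q=Q$. It may depend on $V,V_r,S_0,\uS,\mu$, but not on the network. We only require that it generate an admissible trajectory on every network when $\hat y=y$.

\begin{proposition}\label{prop:nobypass}
Under Assumption A1, let $R\ge16$ and $\sigma>0$. For every strategy without bypass, there are a two-compartment network and a measurement with $|\hat y-y|\le\sigma$ for which the time needed to achieve $M\le2\uS$ is at least $R/(250\,\Sigma)$ times the minimal time. This holds even if the minimal time is taken among controls without bypass.
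\end{proposition}

{\em Proof.}
Let $V_2=4V/R$ and $V_1=V-V_2$, and consider
\[
V_1\dot S_1=Q(S_r-S_1)+\varepsilon Q(S_2-S_1),\qquad V_2\dot S_2=\varepsilon Q(S_1-S_2),\qquad y=S_1 .
\]
Let $y^0(\cdot)$ and $S_r(\cdot)$ be generated by the strategy for $\varepsilon=0$ with exact measurements. The function $y^0$ is non-increasing. Apply the same control with $\varepsilon>0$. By comparison, at all times
\[
y^0\le S_1\le y^0+\varepsilon S_0,\qquad y^0\le S_2 .
\]
So for $\varepsilon\le\sigma/S_0$ the measurement $\hat y=y^0$ is allowed, and it produces this same control, which is admissible.

If $y^0$ stays above $3\uS$, the level $2\uS$ is never reached. Otherwise $Q\le V_r\mu(3\uS)$ after a time that does not depend on $\varepsilon$. Since $M\le2\uS$ requires $S_2\le S_0/2$, the strategy needs a time at least
\[
\frac{V_2\ln2}{\varepsilon V_r\mu(3\uS)}-O(1)\qquad\mbox{as }\varepsilon\to0 .
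\]

In contrast, the control $S_r=S_0/16$ brings $S_1$ below $S_0/15$ in time $O(1)$. After a further time $3V_2/(\varepsilon V_r\mu(S_0/16))$ one has $S_2\le S_0/8$. The control $S_r=\uS/4$ then brings $S_1$ below $\uS/2$ in time $O(1)$, and $M\le\uS$. As $\varepsilon\to0$, the lower limit of the ratio of the two times is at least
\[
\frac{\ln2}3\,\frac{\mu(S_0/16)}{\mu(3\uS)}\ge\frac{\ln2}{144}\,\frac{\mu(S_0)}{\mu(\uS)}>\frac R{250\,\Sigma}.
\]
\qed

\section{Discussion}

Within Assumptions A1 and A2, and for a uniform initial pollution, the analysis suggests the following rules for operating a plant.

\noindent1. Keep the pump at full rate, and send through the bioreactor only the flow that would be optimal for a perfectly mixed resource at the intake concentration. For bounded $\Sigma$, a complete hydrodynamic model could save at most a factor $O(\ln\ln R)$, up to the tolerance on the target (Theorem \ref{thm:main}). Some networks do allow such a saving (Theorem \ref{thm:lower}).

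\noindent2. Keeping the output of the bioreactor between a quarter and a half of its input is enough, at the price of a constant factor. This rule does not involve the growth function and tolerates small sensor errors (Proposition \ref{prop:robust}).

\noindent3. Install the bypass. Without it, cleaning the water near the intake forces the pump to slow down. A small pocket that the sensor cannot detect may then multiply the treatment time by a factor of order $R/\Sigma$ (Proposition \ref{prop:nobypass}).\\

The numerical constants in our bounds are large and have not been optimized. The results identify orders of magnitude and are not meant for sizing a plant. They do not cover wind-driven currents, flow patterns that change with the pumping rate through inertia, or a non-uniform initial pollution. Theorem \ref{thm:lower} concerns circulations fixed in advance, and leaves a gap of $\ln\ln\ln R$ for non-constant ones. We do not know whether adapting the circulation to precise measurements can achieve a bounded ratio.

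\end{document}
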